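\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Lv}{\widehat{\mathcal{L}}_{\mathcal V}}
\newcommand{\Lz}{\mathcal{L}^{0-1}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\title{The Validation Complexity of Neural Activation Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In neural activation search, a wide two-layer network is trained by gradient descent for each activation in a search space, and validation data decides which activation to keep. Oymak, Li and Soltanolkotabi proved that $\widetilde O(h)$ validation samples suffice for mixtures of $h$ candidate activations. We show that this cost stops growing with $h$, and we determine where it saturates. Let $\Lambda$ bound either the training time or the inverse smallest eigenvalue of the normalized tangent kernel matrices.\\
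$\bullet$ $O(\log^3\Lambda)$ validation samples suffice to search over \emph{all} activations with two bounded derivatives. The required width is independent of the search space and of the input dimension, and no eigenvalue assumption is needed when the training time is bounded.\\
$\bullet$ The selected network retains the best norm-based risk bound in the search space. With a smaller margin in the validation loss, both the training and the validation terms decay at fast rates.\\
$\bullet$ The order $\log^3\Lambda$ is optimal, for the slow rate and for the fast rate. With fewer validation samples, the search can return a network with constant test error although a nearly perfect one is available.
\end{abstract}

\section{Introduction}

Neural architecture search (NAS) fits weights on a training set and compares architectures on a validation set. When every architecture can interpolate the training data, the comparison rests entirely on the validation set. It is therefore important to know how large a search space a given amount of validation data can support.

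Oymak, Li and Soltanolkotabi \cite{OLS} gave an end-to-end answer for activation search. They consider two-layer networks with activation $\sum_{i\le h}\alpha_i\sigma_i$, where $\|\alpha\|_1\le1$, trained by gradient descent on $n$ samples. The vector $\alpha$ is chosen on $m$ validation samples. Up to tolerances, their main result \cite[Theorem 3]{OLS} bounds the test error by
\begin{equation}\label{eq:old}
\min_\alpha\,2\sqrt{\frac{y^\top K_\alpha^{-1}y}{n}}+\sqrt{\frac{\widetilde O(h)}{m}},
\end{equation}
where $K_\alpha$ is the neural tangent kernel (NTK) matrix. The theorem assumes $K_\alpha\succeq(n/\Lambda)I$ for every $\alpha$, and it needs width $\widetilde\Omega(h\Lambda^8)$. Each new candidate can lower the first term but raises the second, and the bound is vacuous in the regime
\begin{equation}\label{eq:regime}
\boxed{\ h:=\#\text{ candidate activations}\ \gg\ m:=\#\text{ validation samples}.\ }
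\end{equation}
Fine spline parameterizations and large libraries of activations fall in this regime. We address the following question.
\begin{quote}
\emph{How much validation data does activation search need when the search space is unrestricted?}
\end{quote}
Our answer has three parts.

$\bullet$ \textbf{Generalization over Arbitrary Search Spaces (Section \ref{sec:upper}):} For the same algorithm, we replace $\widetilde O(h)$ in \eqref{eq:old} by $O(\min\{h\log\Lambda,\log^3\Lambda\})$, where $h=\infty$ is allowed. The width drops to $\widetilde O(\Lambda^4)$, and the eigenvalue assumption can be replaced by a bound on the training time.

$\bullet$ \textbf{Fast Rates (Section \ref{sec:upper}):} If the validation loss uses margin $1/2$, then both terms of the bound can be squared, at the price of constant and logarithmic factors.

$\bullet$ \textbf{A Matching Lower Bound (Section \ref{sec:lower}):} We construct instances in the setting of \cite{OLS} on which every minimizer of the validation loss has excess risk $\Omega(\min\{1,\sqrt{\log^3\Lambda/m}\})$. Hence the worst-case validation complexity of activation search is $\Theta(\log^3\Lambda)$.

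\section{Preliminaries and Problem Formulation}\label{sec:setup}

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\lesssim$ and $O(\cdot)$ hide such constants. On $\R^n$ we use $\langle u,v\rangle_n=u^\top v/n$ and the associated norm $\|\cdot\|_n$. The distribution $\Dc$ generates unit vectors in $\R^d$ with labels in $\{-1,1\}$. The training set $\Tc$ and the validation set $\Vc$ are independent i.i.d.\ samples from $\Dc$, of sizes $n\ge3$ and $m\le n$. The training inputs are the rows of $X$, and $y\in\R^n$ holds their labels.

\paragraph{Search spaces.} Let $\Sc$ be the set of differentiable $\sigma:\R\to\R$ such that $|\sigma'|\le1$ and $\sigma'$ is $1$-Lipschitz. A search space is any nonempty $\Sigma\subseteq\Sc$. Let $h\ge1$ be the least number of candidates $\sigma_1,\dots,\sigma_h\in\Sc$ with $\Sigma\subseteq\{\sum_i\alpha_i\sigma_i:\|\alpha\|_1\le1\}$, and put $h=\infty$ if no finite list works. Our bounds are expressed through
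\[
H(u)=\min\{h\log u,\ \log^3u\},\qquad u\ge3.
\]

\paragraph{The bilevel procedure.} We study the algorithm of \cite[Section 4.2]{OLS}. The network is
\[
f_\sigma(x;W)=\sqrt{c_0/k}\,\sum_{j=1}^k s_j\,\sigma(w_j^\top x),
\]
where $k$ is even and the fixed signs $s_j\in\{-1,1\}$ sum to zero. All activations share one initialization $W_0$ with i.i.d.\ $N(0,1)$ entries. Gradient descent on $\frac12\sum_i(f_\sigma(x_i;W)-y_i)^2$ is run for $T$ steps with step size $\eta\le1/(2c_0\|X\|^2)$, and we write $f_\sigma=f_\sigma(\cdot\,;W_T)$. The values $\eta,T$ may depend on $\Tc$ but are common to all $\sigma$. We set $\gamma=\eta c_0n$ and call $\gamma T$ the training time.

The validation loss is $\varphi(yf(x))$ for a $2$-Lipschitz $\varphi:\R\to[0,1]$. Its averages over $\Dc$ and $\Vc$ are $\Lc(f)$ and $\Lv(f)$, and $\Lz(f)=\Pro(yf(x)\le0)$. The main examples are the clipped hinge losses\footnote{The validation loss in \cite{OLS} is the hinge loss, and the proof there assumes that it is bounded. We make the clipping explicit.}
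\[
\varphi_1(u)=\min\{1,(1-u)_+\},\qquad \varphi_2(u)=\varphi_1(2u).
\]
Train-validation optimization with tolerance $\delta\ge0$ returns any $\hat\sigma\in\Sigma$ such that
\begin{equation}\label{eq:tvo}\tag{TVO}
\Lv(f_{\hat\sigma})\le\inf_{\sigma\in\Sigma}\Lv(f_\sigma)+\delta .
\end{equation}

\paragraph{Tangent kernels.} The NTK \cite{JGH}, divided by $c_0$, equals $\kappa_\sigma(x^\top x')$, where
\[
\kappa_\sigma(\rho)=\rho\,\E[\sigma'(Z)\sigma'(Z')]
\]
for standard Gaussians $Z,Z'$ with correlation $\rho$. Let $K_\sigma=(\kappa_\sigma(x_i^\top x_j))_{ij}$ and $A_\sigma=K_\sigma/n$. With $g(a)=\gamma\sum_{s=0}^{T-1}(1-\gamma a)^s$, kernel gradient descent outputs
\begin{equation}\label{eq:kgd}
\bar f_\sigma(x)=\big\langle(\kappa_\sigma(x^\top x_i))_i,\ g(A_\sigma)y\big\rangle_n .
\end{equation}
Its training residual and its norm in the reproducing kernel Hilbert space (RKHS) are
\[
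E_\sigma=\|(I-\gamma A_\sigma)^{T}y\|_n,\qquad N_\sigma=\langle y,A_\sigma g(A_\sigma)^2y\rangle_n^{1/2}.
\]
Both $K_\sigma$ and its finite-width version are averages of matrices $DXX^\top D$ with $D$ diagonal and $\|D\|\le1$. Hence $0\preceq\gamma A_\sigma\preceq I/2$, and the same holds at finite width. If $K_\sigma$ is invertible, this gives
\begin{equation}\label{eq:EN}
N_\sigma^2\le y^\top K_\sigma^{-1}y,\qquad E_\sigma\le \exp(-\gamma T\lambda_{\min}(A_\sigma)).
\end{equation}

\section{Generalization over Arbitrary Search Spaces}\label{sec:upper}

\subsection{End-to-end guarantees}

Fix a deterministic $\Lambda\ge3$. We need only one of the following two conditions.

\begin{assumption}\label{ass}
Either $\gamma T\le\Lambda$, or $K_\sigma\succeq(n/\Lambda)I$ for all $\sigma\in\Sigma$.
\end{assumption}

The second condition is the assumption of \cite{OLS}, and it permits unlimited training. The first places no restriction on the data or the activations. It is the one to use for $\Sigma=\Sc$, which contains activations with singular kernel matrices.

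\begin{theorem}[Activation search over any search space]\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Let $\Sigma\subseteq\Sc$, $\eps\in(0,1)$ and $t,t_0\ge1$, and suppose that
\begin{equation}\label{eq:width}
c_0\le\frac{\eps^2}{C_0\Lambda t_0},\qquad k\ge\frac{C_0\Lambda^3}{c_0\eps^2}.
\end{equation}
Outside an event of probability $2e^{-t_0}+e^{-t}$ over $(W_0,\Tc,\Vc)$, Assumption \ref{ass} implies the following for every solution $\hat\sigma$ of \eqref{eq:tvo}.

\noindent(a) The validation loss is uniformly accurate, and $\hat\sigma$ is nearly optimal:
\begin{align*}
\sup_{\sigma\in\Sigma}|\Lc(f_\sigma)-\Lv(f_\sigma)|&\le C\sqrt{\frac{H(\Lambda)+t}{m}}+\frac\eps2,\\
\Lc(f_{\hat\sigma})-\inf_{\sigma\in\Sigma}\Lc(f_\sigma)&\le 2C\sqrt{\frac{H(\Lambda)+t}{m}}+\eps+\delta.
\end{align*}
(b) If $\varphi=\varphi_1$, then
\[
\Lz(f_{\hat\sigma})\le\inf_{\sigma\in\Sigma}\Big(E_\sigma+\frac{2N_\sigma}{\sqrt n}\Big)+C\sqrt{\frac{H(n\Lambda)+t}{m}}+\eps+\delta .
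\]
(c) If $\varphi=\varphi_2$, then
\[
\Lz(f_{\hat\sigma})\lesssim\inf_{\sigma\in\Sigma}\Big(E_\sigma^2+\frac{N_\sigma^2\log n}{n}\Big)+\frac{H(n\Lambda)+t}{m}+\eps+\delta .
\]
In addition, every $f_\sigma$ misclassifies at most a fraction $(E_\sigma+\eps)^2$ of $\Tc$.
\end{theorem}

To compare with \cite{OLS}, suppose that the first two derivatives of the candidates are bounded by $B$. Dividing the activations by $B$ and multiplying $c_0$ by $B^2$ leaves training unchanged and gives our normalization. In the notation of \cite{OLS}, we then have $K_\sigma=\bar K_\alpha/B^2$ and $\Lambda=B^2n/\bar\lambda_0$.

\begin{corollary}[Interpolating regime]\label{cor}
Let $\varphi=\varphi_1$, and suppose that $K_\sigma\succeq(n/\Lambda)I$ on $\Sigma$. Take $c_0=\eps^2/(3C_0\Lambda\log n)$, $\eta=1/(2c_0\|X\|^2)$, $T\ge2\Lambda\log(1/\eps)$ and $k\ge3C_0^2\eps^{-4}\Lambda^4\log n$. With probability at least $1-2n^{-3}-e^{-t}$, all training classification errors are at most $4\eps^2$, and
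\[
\Lz(f_{\hat\sigma})\le\inf_{\sigma\in\Sigma}2\sqrt{\frac{y^\top K_\sigma^{-1}y}{n}}+C\sqrt{\frac{\min\{h\log\Lambda,\log^3\Lambda\}+t}{m}}+2\eps+\delta .
\]
\end{corollary}
\begin{proof}
The diagonal entries of $K_\sigma$ are at most $1$, so $\Lambda\ge n$ and $H(n\Lambda)\le8H(\Lambda)$. Also $\gamma\ge1/2$, because $\|X\|^2\le n$. Apply Theorem \ref{thm:upper} with $t_0=3\log n$, together with \eqref{eq:EN}.
\end{proof}

The first term is that of \eqref{eq:old}, with the same constant. When $\Lambda$ is polynomial in $n$, the second term is small once $m\gg\log^3n$, whatever the value of $h$. This covers the regime \eqref{eq:regime}. The width required in \cite{OLS} is of order $\eps^{-4}h\Lambda^8\log n$.

\subsection{Why the number of candidates disappears}

The class $\Sc$ is large: its derivatives have metric entropy of order $1/u$ at scale $u$, even on a bounded interval. A wide network, however, depends on its activation essentially only through $\kappa_\sigma$, and there are far fewer kernels than activations.

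\begin{lemma}[Covering the kernels]\label{lem:cover}
For $u\in(0,1]$ there is a subset $\Sigma_u\subseteq\Sigma$ with $\log|\Sigma_u|\lesssim H(3/u)$ such that every $\sigma\in\Sigma$ has some $\tilde\sigma\in\Sigma_u$ with $\sup_{[-1,1]}|\kappa_\sigma-\kappa_{\tilde\sigma}|\le u$.
\end{lemma}

This lemma adapts the entropy bound of Gao, Li and Wellner \cite{GLW} for Laplace transforms. We also show that $\bar f_\sigma$ is a $2\Lambda^2$-Lipschitz function of $\kappa_\sigma$, so the kernel predictors inherit the small entropy. The remaining step is to pass from networks to kernels for all activations at once.

\begin{proposition}[Uniform kernel approximation]\label{prop:ntk}
Fix $\Tc,\Vc$ such that Assumption \ref{ass} holds, and assume \eqref{eq:width}. With probability at least $1-2e^{-t_0}$ over $W_0$,
\[
\sup_{\sigma\in\Sigma}\|f_\sigma-\bar f_\sigma\|_{L^2(P)}\le\eps/8
\]
holds for three choices of $P$: the input marginal of $\Dc$, and the empirical input distributions of $\Tc$ and of $\Vc$.
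\end{proposition}

The proof uses no cover of $\Sc$. It writes $\sigma$ and $\sigma'$ as integrals of threshold functions, so that the fluctuations of all activations are dominated by two random variables.

\section{A Matching Lower Bound}\label{sec:lower}

The third logarithm could be an artifact of covering. The proof of Lemma \ref{lem:cover} describes a kernel by $O(\log^2\Lambda)$ numbers, and the extra factor only pays for their precision. Our next result shows that training can turn each digit of those numbers into a separate classification decision.

\begin{theorem}[$\log^3\Lambda$ validation samples are necessary]\label{thm:lower}
Let $C\le m\le n^c$, $\Lambda=n^2$ and $\varphi\in\{\varphi_1,\varphi_2\}$. Train with $\eta=1/(2c_0\|X\|^2)$, any $T\ge6n^2\log n$, and any $c_0,k$ satisfying \eqref{eq:width} for $\eps=1/n$ and $t_0=3\log n$. For each statement below, there are a distribution $\Dc$ with noiseless labels and a finite $\Sigma\subset\Sc$ with $h\le n$ such that, with probability at least $1/6$, we have $K_\sigma\succeq(n/\Lambda)I$ on $\Sigma$ and the statement holds.

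\noindent(a) Every solution of \eqref{eq:tvo} with $\delta\le1/(4m)$ satisfies
\[
\Lc(f_{\hat\sigma})-\min_{\sigma\in\Sigma}\Lc(f_\sigma)\ge c\min\Big\{1,\sqrt{\frac{\log^3\Lambda}{m}}\Big\}.
\]
(b) Some $\sigma_\star\in\Sigma$ has $y^\top K_{\sigma_\star}^{-1}y/n\le n^{-1/6}$, yet \eqref{eq:tvo} with $\delta=m^{-2}$ has a solution with
\[
\Lz(f_{\hat\sigma})\ge c\min\Big\{1,\frac{\log^3\Lambda}{m}\Big\}.
\]
\end{theorem}

Part (a) matches Theorem \ref{thm:upper}(a) up to constants, and part (b) matches the validation term of Theorem \ref{thm:upper}(c). Taking $m\asymp\log^3\Lambda$ in part (b) also shows that $\log^3\Lambda$ cannot be replaced by $o(\log^3\Lambda)$ in Corollary \ref{cor}. These are worst-case statements about \eqref{eq:tvo}. They use $d$ and $h$ polynomial in $n$, and they do not restrict other selection rules.

Each hard activation is a linear function plus a tiny sum of $L^2$ sinusoids, where $L\asymp\log n$. Every frequency takes one of $2^L$ nearby values, so the activation encodes $L^3$ bits. For each bit we create two nearby clusters with opposite labels. The linear part of the kernel can separate them only by making a large error on some auxiliary clusters. The sinusoids can cancel this error exactly when the bit equals one.

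\section{Related Works}

\textbf{Statistical guarantees for architecture search:} The problem, the algorithm and the strategy of covering a Lipschitz kernel surrogate are due to \cite{OLS}, which is the closest work. Zhu et al.\ \cite{ZLCC} analyze activation and skip-connection search through NTK eigenvalues. Balcan, Nguyen and Sharma \cite{BNS} bound the number of tasks needed to tune one parameter that interpolates two activations. Multi-parameter versions, including lower bounds, appear in \cite{LNN,NN}. These three papers assume exact training of piecewise polynomial objectives, and the multi-parameter bounds grow at least linearly in the number of hyperparameters. We know of no earlier validation bound for activation search that is independent of the search space, and of no matching lower bound.

\textbf{Learning the kernel:} Covering a kernel family to get an additive penalty goes back to Srebro and Ben-David \cite{SB}. Other bounds for kernel families, including infinite ones and ones with logarithmic dependence on the number of base kernels, are in \cite{YC,CMR}. They control unions of RKHS balls. Applied to the validation set, they would charge $N_\sigma/\sqrt m$ where we charge $N_\sigma/\sqrt n$. The Hermite expansion of $\kappa_\sigma$ is standard \cite{DFS}. The $\log^3$ entropy, the dyadic Taylor argument, and the use of $L^2$ exponents spread over $L$ scales come from \cite{GLW}. An entropy lower bound does not by itself imply Theorem \ref{thm:lower}, since the kernels involved differ by only polynomially small amounts.

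\textbf{Wide networks and interpolation:} Our linearization follows the lazy-training method \cite{COB,HS}. For a fixed activation, the term $\sqrt{y^\top K^{-1}y/n}$ is due to Arora et al.\ \cite{ADHLW}, and analyses without an eigenvalue assumption include \cite{RK,ZWW}. For a fixed kernel, our fast rate is the PAC-Bayes margin bound of \cite{LS,M}. The lower bound uses two known ideas in a new setting: bit extraction \cite{BMM}, and the ridge penalty that high-dimensional data induces in kernel interpolation \cite{EK,LR}.

\section{Conclusion and Future Directions}

For wide two-layer networks, choosing among all smooth activations takes $\Theta(\log^3\Lambda)$ validation samples in the worst case. Several questions remain. The sharp rate for small $h$ or fixed $d$ is open, and we do not claim that our width is optimal. Like \cite[Theorem 3]{OLS}, our guarantee takes an approximate solution of \eqref{eq:tvo} as given, and an efficient way to compute one would be valuable. It is also unclear whether the validation cost saturates for networks that learn features.

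\appendix
\section*{Organization of the Appendix}
\begin{enumerate}
\item Section \ref{app:kernel} proves Lemma \ref{lem:cover} and the stability of kernel gradient descent.
\item Section \ref{app:gd} proves Proposition \ref{prop:ntk}.
\item Sections \ref{app:upper} and \ref{app:lower} prove Theorems \ref{thm:upper} and \ref{thm:lower}.
\end{enumerate}
All suprema over activations are measurable. Indeed, the quantities involved are continuous under locally uniform convergence of $(\sigma,\sigma')$, and this topology is separable and metrizable.

\section{Properties of the Tangent Kernels}\label{app:kernel}

Let $a_j$ be the squared coefficients of $\sigma'$ in the orthonormal Hermite basis. Then
\begin{equation}\label{eq:hermite}
\kappa_\sigma(\rho)=\sum_{j\ge0}a_j\rho^{j+1},\qquad\sum_ja_j=\E\,\sigma'(Z)^2\le1,\qquad\sum_jja_j=\E\,\sigma''(Z)^2\le1 .
\end{equation}
Thus $\kappa_\sigma$ is analytic and bounded by $1$ on the complex unit disc, and it is $2$-Lipschitz on $[-1,1]$.

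\subsection{Proof of Lemma \ref{lem:cover}}
Let $r=\lceil\log_2(64/u)\rceil$, and consider the $2r$ intervals $\pm[1-2^{-l},1-2^{-l-1}]$ for $0\le l<r$. The distance from the midpoint of each interval to the unit circle is three times its half-length. After rescaling the interval to $[-1,1]$, Cauchy's estimate bounds the $j$th Taylor coefficient of $\kappa_\sigma$ at the midpoint by $3^{-j}$.

Group the activations according to the first $r$ coefficients on every interval, rounded down to multiples of $u/(8r)$. There are at most $(16r/u+2)^{2r^2}=\exp(O(\log^3(3/u)))$ groups. Two kernels in one group differ by at most $u/8+3^{1-r}\le u/4$ on the intervals. On the rest of $[-1,1]$, the Lipschitz bound adds at most $4\cdot2^{-r}\le u/16$. One representative from each group gives the cover.

If $h<\infty$, we also have $\|\kappa_\sigma-\kappa_{\tilde\sigma}\|_\infty\le2\|\sigma'-\tilde\sigma'\|_\infty\le2\|\alpha-\tilde\alpha\|_1$. A maximal $(u/2)$-separated set of coefficient vectors then gives a cover of size at most $(1+4/u)^h$. Take the smaller of the two covers.\qed

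\subsection{Stability of kernel gradient descent}
The definitions of $A,\bar f,E,N$ in Section \ref{sec:setup} make sense for any positive semidefinite kernel $\kappa(x,x')$.

\begin{lemma}\label{lem:stab}
Let $\kappa_1,\kappa_2$ be positive semidefinite kernels bounded by $1$, with $\gamma A_1,\gamma A_2\preceq I/2$. Suppose that $\gamma T\le\Lambda$ or that $A_1,A_2\succeq I/\Lambda$. Then
\[
|\bar f_1(x)-\bar f_2(x)|\le\Lambda\big\|((\kappa_1-\kappa_2)(x,x_i))_i\big\|_n+\Lambda^2\|A_1-A_2\| .
\]
If $\|\kappa_1-\kappa_2\|_\infty\le u$, then $\|\bar f_1-\bar f_2\|_\infty$ and $|E_1-E_2|$ are at most $2\Lambda^2u$, and $|N_1^2-N_2^2|\le3\Lambda^3u$.
\end{lemma}
\begin{proof}
Let $\varrho=\max_i\|I-\gamma A_i\|\le1$. In both cases $\gamma\sum_{s<T}\varrho^s\le\Lambda$, so $\|g(A_i)\|\le\Lambda$. Telescoping the matrix powers gives
\[
\|g(A_1)-g(A_2)\|\le\gamma^2\sum_{s<T}s\varrho^{s-1}\|A_1-A_2\|\le\Big(\gamma\sum_{s<T}\varrho^s\Big)^2\|A_1-A_2\|\le\Lambda^2\|A_1-A_2\|.
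\]
The first claim follows from \eqref{eq:kgd} and $\|y\|_n=1$. For the others, use $\|A_1-A_2\|\le u$ together with $E_i=\|\bar f_i-y\|_n$, $N_i^2=\langle g(A_i)y,\bar f_i\rangle_n$ and $\|\bar f_i\|_n\le1$, where $\bar f_i$ is evaluated on the training inputs.
\end{proof}

\section{Gradient Descent Analysis (Proof of Proposition \ref{prop:ntk})}\label{app:gd}

Let $\bar P$ be the average of the three input distributions, and put $L_J=(c_0k)^{-1/2}$ and $\eps_0=\eps/\sqrt{C_0}$. Condition \eqref{eq:width} gives
\begin{equation}\label{eq:small}
\sqrt{c_0t_0\Lambda}\le\eps_0,\qquad L_J\Lambda^{3/2}\le\eps_0,\qquad\Lambda^2\sqrt{t_0/k}\le\eps_0 .
\end{equation}
The hidden constants below do not depend on $C_0$, which we take large.

\paragraph{Step 1: The initialization is good for all activations.} Let $w_j$ be the rows of $W_0$, and define
\begin{gather*}
\hat\kappa_\sigma(x,x')=\frac{x^\top x'}{k}\sum_j\sigma'(w_j^\top x)\sigma'(w_j^\top x'),\\
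\Delta(x,x')=\sup_{\sigma\in\Sc}|\hat\kappa_\sigma(x,x')-\kappa_\sigma(x^\top x')|,\qquad U(x)=\sup_{\sigma\in\Sc}|f_\sigma(x;W_0)| .
\end{gather*}
For $a\in\R$ let $\chi_a(z)=\one\{0<a<z\}-\one\{z<a<0\}$, and let $\chi_*\equiv1$. Let $\mu$ be Lebesgue measure plus a unit mass at $*$. Then $\sigma'(z)=\int\psi(a)\chi_a(z)\,d\mu(a)$, where $\psi=\sigma''$ on $\R$ and $\psi(*)=\sigma'(0)$, so $|\psi|\le1$. Consequently
\[
\Delta(x,x')\le\iint\Big|\frac1k\sum_j\chi_a(w_j^\top x)\chi_b(w_j^\top x')-\E\big[\chi_a(w_1^\top x)\chi_b(w_1^\top x')\big]\Big|\,d\mu(a)\,d\mu(b).
\]
Put $p_a=\E\chi_a(Z)^2$, so that $p_*=1$ and $p_a\le e^{-a^2/2}$. By Cauchy--Schwarz, the integrand has second moment at most $\sqrt{p_ap_b}/k$. Minkowski's inequality yields $(\E\Delta(x,x')^2)^{1/2}\le k^{-1/2}(\int p_a^{1/4}d\mu)^2\lesssim k^{-1/2}$.

Similarly, $\sigma(z)=\sigma(0)+\int\sigma'(a)\chi_a(z)\,da$ and $\sum_js_j=0$ give
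\[
U(x)\le\sqrt{c_0}\int\Big|k^{-1/2}\sum_js_j\chi_a(w_j^\top x)\Big|\,da .
\]
The normalized sum has mean zero and variance at most $p_a$, so $(\E U(x)^2)^{1/2}\lesssim\sqrt{c_0}$.

Changing one row of $W_0$ changes $\Delta$ by at most $2/k$ pointwise, and $U(x)$ is $\sqrt{c_0}$-Lipschitz in $W_0$. By McDiarmid's inequality and Gaussian concentration, with probability at least $1-2e^{-t_0}$,
\begin{equation}\label{eq:init}
\|\Delta\|_{L^2(\bar P\otimes\bar P)}\lesssim\sqrt{t_0/k}\le\eps_0\Lambda^{-2},\qquad\|U\|_{L^2(\bar P)}\lesssim\sqrt{c_0t_0}\le\eps_0\Lambda^{-1/2}.
\end{equation}
The rest of the proof is deterministic. Fix $\sigma\in\Sigma$, and let $\hat A$ be the normalized Gram matrix of $\hat\kappa_\sigma$. Bounding the operator norm by the Frobenius norm gives $\|\hat A-A_\sigma\|\le3\|\Delta\|_{L^2(\bar P\otimes\bar P)}\le1/(2\Lambda)$. Thus $\hat A\succeq\lambda I$, where either $\lambda=0$ and $\gamma T\le\Lambda$, or $\lambda=1/(2\Lambda)$.

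\paragraph{Step 2: The linearized iterates.} Use the parameter $\theta=\sqrt{c_0}\,\mathrm{vec}(W-W_0)$. The gradient $\nabla_\theta f_\sigma(x)=k^{-1/2}(s_j\sigma'(w_j^\top x)x)_j$ has norm at most $1$ and is $L_J$-Lipschitz in $\theta$. The same holds for the Jacobian $J(\theta):\R^{kd}\to(\R^n,\|\cdot\|_n)$. Write $J_s=J(\theta_s)$, and let $r_s$ be the vector of predictions minus labels at step $s$. Then
\[
\theta_0=0,\qquad\theta_{s+1}=\theta_s-\gamma J_s^*r_s,\qquad J_0J_0^*=\hat A .
\]
For $\lambda\le a\le1/(2\gamma)$ and $v=\gamma(s+1)$, we have $\sqrt a(1-\gamma a)^s\le2\sqrt a\,e^{-av}\le2v^{-1/2}e^{-\lambda v/2}$. Hence
\begin{equation}\label{eq:smooth}
\gamma\sum_{s<T}\|J_0^*(I-\gamma\hat A)^s\|\le2\int_0^{\gamma T}v^{-1/2}e^{-\lambda v/2}dv\le8\sqrt\Lambda .
\end{equation}
The linearized iterates start at $0$ and follow $\tilde\theta_{s+1}=\tilde\theta_s-\gamma J_0^*(J_0\tilde\theta_s-y)$. They equal $\gamma\sum_{j<s}J_0^*(I-\gamma\hat A)^jy$, so $\|\tilde\theta_s\|\le8\sqrt\Lambda$ for $s\le T$.

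\paragraph{Step 3: The true iterates stay close.} Let $s<T$, and suppose that $\|\theta_j\|\le9\sqrt\Lambda$ for all $j\le s$. For $j<s$ we have $r_{j+1}=(I-\gamma\bar J_jJ_j^*)r_j$, where $\bar J_j$ is the average Jacobian on the segment $[\theta_j,\theta_{j+1}]$. By \eqref{eq:small}, $\|\bar J_jJ_j^*-\hat A\|\le18L_J\sqrt\Lambda\le1/(4\Lambda)$. By \eqref{eq:init}, $\|r_0\|_n\le2$. In both cases for $\lambda$ we obtain
\[
\gamma\sum_{j\le s}\|r_j\|_n\le2\gamma\sum_{j<T}\Big(1-\gamma\lambda+\frac{\gamma}{4\Lambda}\Big)^j\le8\Lambda .
\]
Taylor's theorem gives $r_j=J_0\theta_j-y+e_j$ with $\|e_j\|_n\le\|U\|_n+41L_J\Lambda$ for $j\le s$. Therefore
\[
\theta_{j+1}-\tilde\theta_{j+1}=(I-\gamma J_0^*J_0)(\theta_j-\tilde\theta_j)-\gamma J_0^*e_j-\gamma(J_j-J_0)^*r_j .
\]
We unroll this recursion, using $(I-\gamma J_0^*J_0)^jJ_0^*=J_0^*(I-\gamma\hat A)^j$ and \eqref{eq:smooth}:
\[
\|\theta_{s+1}-\tilde\theta_{s+1}\|\le8\sqrt\Lambda\,(\|U\|_n+41L_J\Lambda)+72L_J\Lambda^{3/2}\lesssim\eps_0 .
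\]
In particular $\|\theta_{s+1}\|\le9\sqrt\Lambda$, and by induction these bounds hold up to step $T$.

\paragraph{Step 4: Predictions.} The function $\hat f(x)=\langle\nabla_\theta f_\sigma(x;W_0),\tilde\theta_T\rangle$ is the output of kernel gradient descent with $\hat\kappa_\sigma$. Step 3 and Taylor's theorem give
\[
|f_\sigma(x)-\hat f(x)|\le U(x)+41L_J\Lambda+\|\theta_T-\tilde\theta_T\|.
\]
Lemma \ref{lem:stab}, applied with $2\Lambda$, gives
\[
|\hat f(x)-\bar f_\sigma(x)|\le2\Lambda\|(\Delta(x,x_i))_i\|_n+4\Lambda^2\|\hat A-A_\sigma\| .
\]
By \eqref{eq:small} and \eqref{eq:init}, $\|f_\sigma-\bar f_\sigma\|_{L^2(\bar P)}\lesssim\eps_0$. Each of the three distributions is at most $3\bar P$, so the claim follows for large $C_0$.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

On the event of Proposition \ref{prop:ntk}, replacing $f_\sigma$ by $\bar f_\sigma$ changes each of $\Lc$ and $\Lv$ by at most $\eps/4$. In particular,
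\begin{equation}\label{eq:transfer}
\Lv(\bar f_{\hat\sigma})\le\inf_\sigma\Lv(\bar f_\sigma)+\delta+\eps/2,\qquad\Lc(f_{\hat\sigma})\le\Lc(\bar f_{\hat\sigma})+\eps/4 .
\end{equation}
Also $\|f_\sigma-y\|_n\le E_\sigma+\eps$, which proves the claim about training errors. Below, constants are chosen so that the remaining failure probabilities sum to at most $e^{-t}$.

\paragraph{Part (a).} Condition on a training set that satisfies Assumption \ref{ass}. By Lemmas \ref{lem:cover} and \ref{lem:stab}, the functions $\varphi(y\bar f_\sigma(x))$ have sup-norm covering numbers
\[
\log\mathcal N(u)\lesssim H(12\Lambda^2/u)\lesssim H(\Lambda)(1+\log(1/u))^3,\qquad0<u\le1.
\]
Symmetrization and Dudley's inequality give
\[
\E_\Vc\sup_\sigma|\Lc(\bar f_\sigma)-\Lv(\bar f_\sigma)|\lesssim m^{-1/2}\int_0^1\sqrt{1+\log\mathcal N(u)}\,du\lesssim\sqrt{H(\Lambda)/m}.
\]
McDiarmid's inequality adds $O(\sqrt{t/m})$. Returning to $f_\sigma$ proves the first bound, which implies the second.

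\paragraph{A cover for parts (b) and (c).} Let $\Sigma'=\Sigma_u$ with $u=1/(3n\Lambda^3)$. This set does not depend on the data, and $\log|\Sigma'|\lesssim H(n\Lambda)$. Under Assumption \ref{ass}, Lemma \ref{lem:stab} gives each $\sigma\in\Sigma$ a neighbor $\tilde\sigma\in\Sigma'$ with
\begin{equation}\label{eq:net}
\|\bar f_\sigma-\bar f_{\tilde\sigma}\|_\infty,\quad|E_\sigma-E_{\tilde\sigma}|,\quad|N_\sigma^2-N_{\tilde\sigma}^2|\ \le\ 1/n .
\end{equation}
Put $t'=C(H(n\Lambda)+t)$, and note that $H(n\Lambda)\ge\log(3n)$.

\paragraph{Part (b).} Fix a kernel bounded by $1$ and a radius $r$. The standard Rademacher bound (see \cite{BM}) states that, with probability at least $1-e^{-t'}$, every $f$ of RKHS norm at most $r$ satisfies
\[
\Lc(f)\le\frac1n\sum_i\varphi_1(y_if(x_i))+\frac{2r}{\sqrt n}+C\sqrt{\frac{t'}n}.
\]
The first term is at most $\|f-y\|_n$. Take a union bound over $\Sigma'$ and $r\in\{1,\dots,n+2\}$, and apply \eqref{eq:net}. This gives $\Lc(\bar f_\sigma)\le E_\sigma+2N_\sigma/\sqrt n+C\sqrt{t'/n}$ whenever $N_\sigma\le\sqrt n$, and the bound is trivial otherwise. Combine it with the uniform deviation bound for $\bar f_\sigma$ from part (a), with \eqref{eq:transfer}, and with $\Lz\le\Lc$ and $m\le n$.

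\paragraph{Part (c).} We recall the argument of \cite{LS,M}. Fix a kernel bounded by $1$, and let $\mathcal G$ be the centered Gaussian process with this covariance. Put $a=8\sqrt{2\log n}$. For a function $z$, let $p(z)$ and $\hat p(z)$ be the probabilities of the event $yz(x)\le5a/8$ under $\Dc$ and $\Tc$. Since $1-e^{-1}\ge1/2$, we have $\E_\Tc\exp(n(p(z)/2-\hat p(z)))\le1$. The law of $\mathcal G+af$ has relative entropy $a^2\|f\|^2/2$ with respect to that of $\mathcal G$, where $\|f\|$ is the RKHS norm. Markov's inequality and the Donsker--Varadhan formula show that, with probability at least $1-e^{-t'}$, every $f$ satisfies
\[
\E\,p(\mathcal G+af)\le2\,\E\,\hat p(\mathcal G+af)+(a^2\|f\|^2+2t')/n .
\]
Each tail probability $\Pro(\pm\mathcal G(x)>a/8)$ is at most $1/n$. At most a fraction $16\|f-y\|_n^2$ of the training points have $y_if(x_i)\le3/4$. Hence, for $\varphi=\varphi_2$,
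\[
\Lc(f)\le\Pro(yf(x)\le1/2)\le32\|f-y\|_n^2+\frac{128\|f\|^2\log n+2t'+3}{n}.
\]
A union bound over $\Sigma'$ and \eqref{eq:net} give $\Lc(\bar f_\sigma)\lesssim E_\sigma^2+(N_\sigma^2\log n+t')/n$ on $\Sigma$.

Finally, condition on $\Tc$. Bernstein's inequality over $\Sigma'$ and \eqref{eq:net} give, for all $\sigma\in\Sigma$,
\[
\Lc(\bar f_\sigma)\le2\Lv(\bar f_\sigma)+Ct'/m,\qquad\Lv(\bar f_\sigma)\le2\Lc(\bar f_\sigma)+Ct'/m .
\]
Together with \eqref{eq:transfer}, these bounds prove (c).\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

For a small absolute constant $c_\star>0$, set
\[
S=n^{2/5},\qquad L=\lfloor c_\star\log n\rfloor,\qquad R=\lceil e^{3L}\rceil,\qquad\Gamma=e^{22L}.
\]
The letter $M$ denotes a quantity $e^{CL}$, where $C$ does not depend on $c_\star$ and may grow from line to line. It occurs finitely many times, and we choose $c_\star$ so that always $M\le S^{1/100}$. By the choice of the constants in the theorem, we may assume that $n$ is large and $m\le e^{L/2}$.

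\subsection{The activations}

For $1\le i\le L^2$ and $0\le j<2^L$, let
\[
q_{i,j}=\tanh\frac{i+2^{-L-1}j}{L}\ \in\ \Big[\frac1{2L},\,1-e^{-2L-2}\Big].
\]
A \emph{bit} is a pair $\beta=(i,l)$ with $1\le i\le L^2$ and $1\le l\le L$. A \emph{pattern} $b\in\{0,1\}^{L^3}$ assigns a value to every bit. Given $b$, let $j_i$ be the integer with binary digits $b_{(i,1)},\dots,b_{(i,L)}$, and put $q_i=q_{i,j_i}$ and $\omega_i=\sqrt{S\log(1/q_i)}$. Let $J_l$ be the set of $j<2^L$ whose $l$th digit is one. Thus $b_{(i,l)}=1$ exactly when $j_i\in J_l$. Define
\[
\sigma_b(z)=\frac z2-\sqrt2\,S^{-3/2}\sum_{i=1}^{L^2}\frac{\cos(\omega_iz)}{\omega_i},\qquad\sigma_\star(z)=\frac{z-\cos z}{2}.
\]
The $q_i$ are at least $1/M$ apart, so
\begin{equation}\label{eq:freq}
\sqrt S/M\le\omega_i\le M\sqrt S,\qquad|\omega_i-\omega_{i'}|\ge\sqrt S/M\quad(i\ne i').
\end{equation}
Take as candidates $z$, $\cos z$, and $\omega^{-2}\cos(\omega z)$ for the $L^22^L$ possible frequencies. They lie in $\Sc$, and there are at most $n$ of them. The coefficient vectors of $\sigma_b$ and $\sigma_\star$ have $\ell_1$ norm at most $1/2+M/S$ and $1$. So all these activations lie in $\Sc$, and $h\le n$.

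The next lemma says that a geometric sequence with a wrong ratio is far from the span of the sequences $(q_i^a)_a$ and the affine sequences. Its proof is the classical Blaschke product construction.

\begin{lemma}\label{lem:poly}
For every pattern there is a polynomial $P(z)=\sum_{a=1}^RP_az^a$ with $|P_a|\le4$ and $P(1)=P'(1)=0$ such that, for all $i$ and all $j\ne j_i$,
\[
|P(q_i)|\le\exp(-e^{L/2}),\qquad|P(q_{i,j})|\ge e^{-8L}.
\]
\end{lemma}
\begin{proof}
The function $B(z)=\prod_i\frac{z-q_i}{1-q_iz}$ is bounded by $1$ on the unit disc, so its Taylor coefficients are bounded by $1$. Let $B_0$ be its Taylor polynomial of degree $R-3$, and put $P(z)=z(1-z)^2B_0(z)$. On $[0,1-e^{-2L-2}]$,
\[
|B-B_0|\le e^{2L+2}\exp(-(R-2)e^{-2L-2})\le\exp(-e^{L/2}).
\]
This gives every claim except the last. For that one, use $\frac{\tanh u-\tanh v}{1-\tanh u\tanh v}=\tanh(u-v)$. At $z=q_{i,j}$, the $i$th factor of $B$ has modulus at least $2^{-L}/(4L)$, and the factor $i'\neq i$ has modulus at least $\tanh((|i-i'|-1/2)/L)$. Since $\log\coth$ is convex,
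\[
\sum_{r\ge1}\log\coth\frac{r-1/2}{L}\le L\int_0^\infty\log\coth u\,du=\frac{\pi^2L}{8}.
\]
Hence $|z(1-z)^2B(z)|\ge(8L^2)^{-1}e^{-4L-4}\,2^{-L}e^{-\pi^2L/4}$. The claim follows because $4+\log2+\pi^2/4<8$.
\end{proof}

\subsection{The distribution}

Take distinct standard basis vectors $e_\beta,e_{\beta,j},u_{\beta,j}$ for all $\beta=(i,l)$ and $j\in J_l$. Put $r_a=1-a/S$. The bit $\beta$ owns the following clusters $p$, with centers $\bar x_p$ and labels $y_p$:
\begin{align*}
\bar x_{\beta+}&=r_1e_\beta,&y_{\beta+}&=1,\\
\bar x_{\beta-}&=r_1e_\beta+\frac1{\Gamma S}\sum_{j\in J_l}u_{\beta,j},&y_{\beta-}&=-1,\\
\bar x_{\beta,j,a}&=r_ae_{\beta,j}+\frac{q_{i,j}^a}{S}u_{\beta,j},&y_{\beta,j,a}&=1\qquad(j\in J_l,\ 1\le a\le R).
\end{align*}
Clusters of the third kind are \emph{auxiliary}. The \emph{block} $B(p)$ of a cluster is its leading vector, $e_\beta$ or $e_{\beta,j}$. Its \emph{level} $a(p)$ is $a$ for $(\beta,j,a)$ and $1$ for $\beta\pm$. We have $1/S\le1-\|\bar x_p\|^2\le2R/S$.

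Let $\pi$ be a probability vector on the bits whose nonzero entries are at least $e^{-L}$. We ignore bits of mass zero. A sample is generated as follows.
\begin{enumerate}
\item Draw $\beta\sim\pi$.
\item With probability $e^{-L}$, let $p$ be a uniformly random auxiliary cluster of $\beta$. Otherwise let $p$ be $\beta+$ or $\beta-$, with probabilities $2/3$ and $1/3$.
\item Output $x=\bar x_p+(1-\|\bar x_p\|^2)^{1/2}\xi$ with label $y_p$, where the \emph{tag} $\xi$ is uniform on $n^4$ further basis vectors.
\end{enumerate}
The input is a unit vector and determines its label. Every cluster has probability at least $e^{-6L}$. We call an input \emph{fresh} if its tag does not occur in $\Tc$.

\subsection{Training reads the bits}

\begin{proposition}\label{prop:bits}
With probability $1-o(1)$ over $\Tc$, the following hold.

\noindent(i) $K_\sigma\succeq I/n$ for $\sigma=\sigma_\star$ and for every $\sigma=\sigma_b$.

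\noindent(ii) For every pattern $b$ and every fresh input $x$ from a cluster $p\in\{\beta+,\beta-\}$,
\[
\bar f_{\sigma_b}(x)=O(e^{-2L})+\begin{cases}y_p&\text{if }b_\beta=1,\\1/3&\text{if }b_\beta=0.\end{cases}
\]
(iii) $y^\top K_{\sigma_\star}^{-1}y\le n^{5/6}$.
\end{proposition}
\begin{proof}
With probability $1-o(1)$, the training tags are distinct, and by Chernoff's bound every cluster count $n_p$ is within a factor $1\pm n^{-1/4}$ of its mean. We work on this event.

\paragraph{Step 1: Reduction to ridge regression.} Let $\kappa$ be the kernel of $\sigma_b$ or $\sigma_\star$. Define
\[
G_{pp'}=\kappa(\bar x_p^\top\bar x_{p'}),\qquad\nu_p=\kappa(1)-G_{pp},\qquad w_p=n_p/\nu_p,\qquad\Omega=\mathrm{diag}(w_p).
\]
In \eqref{eq:hermite} we have $a_0=1/4$, so $1/4\le\kappa'\le2$ on $[0,1]$. Also $G\succeq0$, because the coefficients are nonnegative. It follows that $1/(4S)\le\nu_p\le4R/S$ and $|\nu_{\beta+}-\nu_{\beta-}|\le2S^{-2}$. Since $nS=S^{7/2}$,
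\begin{equation}\label{eq:weights}
e^{-10L}S^{7/2}\le w_p\le4S^{7/2},\qquad w_{\beta+}/w_{\beta-}=2+O(n^{-1/4}).
\end{equation}
If $p(s)$ is the cluster of $x_s$, then $K_{ss'}=G_{p(s)p(s')}+\nu_{p(s)}\one\{s=s'\}$. Hence $K\succeq I/(4S)$, which proves (i).

Let $\bar y=(y_p)_p$ and $\alpha=(G+\Omega^{-1})^{-1}\bar y$. Substitution shows that $(K^{-1}y)_s=\alpha_{p(s)}/n_{p(s)}$. So the kernel interpolant takes the value $F_p$ on fresh inputs of cluster $p$, where
\begin{equation}\label{eq:ridge}
F=G\alpha=\bar y-\Omega^{-1}(G+\Omega^{-1})^{-1}\bar y,\qquad\text{and}\qquad y^\top K^{-1}y=\bar y^\top(G+\Omega^{-1})^{-1}\bar y .
\end{equation}
These are the fitted values and the optimal value of the ridge problem $\min_f\|f\|^2+\sum_pw_p(f(\bar x_p)-y_p)^2$ over the RKHS of $\kappa$ on the unit ball. Since $\gamma\ge1/2$, we have $\|g(A)-A^{-1}\|\le\Lambda e^{-\gamma T/\Lambda}\le1/n$. Thus $\bar f$ is uniformly within $1/n$ of the interpolant, and it suffices to prove (ii) for $F$.

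\paragraph{Step 2: Explicit features.} For standard Gaussians with correlation $\rho$, we have $\E[\sin(\omega Z)\sin(\omega'Z')]=e^{-(\omega^2+\omega'^2)/2}\sinh(\rho\omega\omega')$, which is at most $e^{-(\omega-\omega')^2/2}$ in modulus. With \eqref{eq:freq}, this gives
\[
\kappa_{\sigma_b}(\rho)=\frac\rho4+\frac{\rho}{S^3}\sum_iq_i^{S(1-\rho)}+O(e^{-S/M}),\qquad0\le\rho\le1 .
\]
Centers in different blocks have inner product in $[0,S^{-2}]$. Centers in one block, at levels $a$ and $a'$, have inner product $\rho$ with $S(1-\rho)=a+a'+O(M/S)$. Define the positive semidefinite matrix
\[
G^0_{pp'}=\tfrac14\bar x_p^\top\bar x_{p'}+S^{-3}\,\one\{B(p)=B(p')\}\sum_iq_i^{a(p)+a(p')}.
\]
There are at most $M$ clusters, so $\|G-G^0\|\le MS^{-4}$. Let $F^0$ be defined as in \eqref{eq:ridge}, with $G^0$ in place of $G$ and the same $\Omega$. By the resolvent identity and \eqref{eq:weights},
\[
\|F-F^0\|\le\|\Omega^{-1}\|\,\|\Omega\|^2\,\|G-G^0\|\,\|\bar y\|\le MS^{-1/2}\le e^{-2L}.
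\]
The matrix $G^0$ has no nonzero entries between clusters of different bits, so we fix $\beta=(i,l)$. On the clusters of $\beta$, the vector $F^0$ consists of the values $\Psi_p$ at the minimizer of
\[
\Phi(v,\zeta)=4\|v\|^2+S^3\|\zeta\|^2+\sum_pw_p(\Psi_p-y_p)^2,\qquad\Psi_p=v^\top\bar x_p+\sum_{i'}\zeta_{B(p),i'}\,q_{i'}^{a(p)} .
\]

\paragraph{Step 3: The case $b_\beta=1$.} Here $j_i\in J_l$. Take
\[
v=\frac{e_\beta}{r_1}+\sum_{j\in J_l}e_{\beta,j}-2\Gamma S\,u_{\beta,j_i}.
\]
Let $\zeta_{B,i}=2\Gamma$ for the block $B=e_{\beta,j_i}$, and let all other entries of $\zeta$ vanish. Then $\Psi_{\beta\pm}=\pm1$. Every auxiliary cluster has $\Psi_{\beta,j,a}=r_a$, because for $j=j_i$ the terms $-2\Gamma q_{i,j}^a$ and $2\Gamma q_i^a$ cancel. Hence $\min\Phi\le M(S^2+S^3+S^{3/2})$. By \eqref{eq:weights}, $|F^0_p-y_p|\le MS^{-1/4}\le e^{-2L}$.

\paragraph{Step 4: The case $b_\beta=0$.} Now $j\ne j_i$ for every $j\in J_l$. Let $(v,\zeta)$ be the minimizer. From $\Phi(v,\zeta)\le\Phi(0,0)\le e^{4L}S^{7/2}$ and \eqref{eq:weights},
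\[
|F^0_p|\le2e^{7L},\qquad\|v\|\le MS^{7/4},\qquad\|\zeta\|\le MS^{1/4}.
\]
Fix $j\in J_l$, put $z_j=v^\top u_{\beta,j}/S$, and let $P$ be the polynomial of Lemma \ref{lem:poly}. Since $\sum_aP_ar_a=P(1)-P'(1)/S=0$,
\[
\sum_{a=1}^RP_aF^0_{\beta,j,a}=z_jP(q_{i,j})+\sum_{i'}\zeta_{e_{\beta,j},i'}P(q_{i'}).
\]
The left side has modulus at most $8Re^{7L}$. The last sum has modulus at most $MS^{1/4}\exp(-e^{L/2})\le1$. Hence $|z_j|\le e^{19L}$, and
\[
|F^0_{\beta-}-F^0_{\beta+}|=\Gamma^{-1}\Big|\sum_{j\in J_l}z_j\Big|\le e^{-2L}.
\]
Stationarity of $\Phi$ in the direction $e_\beta$ reads
\[
w_{\beta+}(F^0_{\beta+}-1)+w_{\beta-}(F^0_{\beta-}+1)=-4v^\top e_\beta/r_1 .
\]
After division by $w_{\beta-}$, the right side has modulus at most $MS^{-7/4}$. The last two displays and \eqref{eq:weights} give $F^0_{\beta\pm}=1/3+O(e^{-2L})$. This proves (ii).

\paragraph{Step 5: The activation $\sigma_\star$.} Its kernel is $\frac\rho4(1+e^{-1}\sinh\rho)=\frac\rho4+\frac{\rho^2}{4e}+\cdots$. For each $\beta=(i,l)$ pick some $j(\beta)\in J_l$, and consider
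\[
f(x)=\sum_\beta\Big[\frac{e_\beta^\top x}{r_1}\big(1-2\Gamma S\,u_{\beta,j(\beta)}^\top x\big)+\sum_{j\in J_l}e_{\beta,j}^\top x\Big].
\]
This polynomial has only linear and quadratic terms, so its squared RKHS norm is at most $MS^2$. It equals $\pm1$ at $\bar x_{\beta\pm}$ and $r_a$ at $\bar x_{\beta,j,a}$. By \eqref{eq:ridge} and \eqref{eq:weights}, $y^\top K_{\sigma_\star}^{-1}y\le M(S^2+S^{3/2})\le n^{5/6}$.
\end{proof}

\subsection{Finalizing the proof}

Define an ideal loss for the pattern $b$. If $b_\beta=0$, it equals $1$ on $\beta-$ and $\varphi(1/3)\in\{1/3,2/3\}$ on $\beta+$. On all other clusters it equals $0$. Let $\Lc^0(b)$ and $\Lv^0(b)$ be its population and validation averages. Then
\[
\Lc^0(b)=\chi\sum_{\beta:\,b_\beta=0}\pi_\beta,\qquad\chi=(1-e^{-L})\frac{1+2\varphi(1/3)}{3}\in[1/4,1].
\]
With probability at least $1-me^{-L}-mn^{-3}$, all validation inputs are fresh and not auxiliary. Intersect this event with those of Propositions \ref{prop:bits} and \ref{prop:ntk}. On the resulting event, which has probability $1-o(1)$, every pattern satisfies
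\begin{equation}\label{eq:ideal}
\begin{gathered}
\Lv(f_{\sigma_b})=\Lv^0(b)+O(e^{-2L}),\qquad\Lc(f_{\sigma_b})=\Lc^0(b)+O(e^{-L}),\\
\Lz(f_{\sigma_b})\ge\frac14\sum_{\beta:\,b_\beta=0}\pi_\beta-n^{-2}.
\end{gathered}
\end{equation}
The last bound holds because $\bar f_{\sigma_b}\ge1/4$ on fresh inputs of $\beta-$ when $b_\beta=0$, while $\Pro(|f_{\sigma_b}-\bar f_{\sigma_b}|\ge1/4)\le n^{-2}/4$ by Chebyshev's inequality.

\paragraph{Part (a).} Let $Q=\min\{\lfloor L^3/2\rfloor,\lfloor m/C_1\rfloor\}$ for a large constant $C_1$, and let $\tau=\frac1{10}\sqrt{Q/m}$. Choose $Q$ disjoint pairs of bits. In each pair, give a \emph{heavy} bit mass $(1+\tau)/(2Q)$ and a \emph{light} bit mass $(1-\tau)/(2Q)$. Let $\Sigma$ consist of the $\sigma_b$ for which $b$ has exactly one zero in each pair and ones elsewhere.

Fix a pair. For one validation sample, let $Y$ be its ideal loss when the heavy bit is zero minus its ideal loss when the light bit is zero. Then $|Y|\le1$, $0\le\E Y\le\tau/Q$ and $\mathrm{Var}\,Y\ge1/(5Q)$. Call the pair \emph{misleading} if the sum of $Y$ over $\Vc$ is negative. By the Berry--Esseen theorem, for $C_1$ large this has probability at least
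\[
\Pro(Z<-\sqrt5/10)-C\sqrt{Q/m}\ge1/3 .
\]
The fraction of misleading pairs therefore has mean at least $1/3$, so it is at least $1/6$ with probability at least $1/5$.

The values of $Y$ are multiples of $1/3$. In a misleading pair, moving the zero from the light bit to the heavy bit thus lowers $\Lv^0$ by at least $1/(3m)$. This exceeds $\delta+O(e^{-2L})$. By \eqref{eq:ideal}, every solution of \eqref{eq:tvo} puts the zero on the heavy bit of every misleading pair. Comparing with the pattern whose zeros are all light, its excess risk is at least
\[
\frac Q6\cdot\frac{\chi\tau}{Q}-O(e^{-L})\gtrsim\tau\gtrsim\min\Big\{1,\sqrt{\frac{\log^3\Lambda}{m}}\Big\},
\]
where we used $\tau\ge e^{-L/4}/10$. This happens with probability at least $1/5-o(1)$.

\paragraph{Part (b).} Let $\Sigma$ consist of $\sigma_\star$ and all the $\sigma_b$. Give mass $1/(2m)$ to each of $Q=\min\{L^3-1,m\}$ bits, and give the remaining mass to one further bit. Each of the $Q$ bits is absent from $\Vc$ with probability $(1-\frac1{2m})^m\ge1/2$. Hence at least $Q/4$ of them are absent with probability at least $1/3$.

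Let $b_\beta=1$ exactly for the bits that occur in $\Vc$. Then $\Lv^0(b)=0$, so $\Lv(f_{\sigma_b})=O(e^{-2L})\le m^{-2}$, and $\sigma_b$ solves \eqref{eq:tvo}. By \eqref{eq:ideal}, with probability at least $1/3-o(1)$,
\[
\Lz(f_{\sigma_b})\ge\frac{Q}{32m}-n^{-2}\gtrsim\min\Big\{1,\frac{\log^3\Lambda}{m}\Big\}.
\]
The eigenvalue bound in both parts, and the bound for $\sigma_\star$, are parts (i) and (iii) of Proposition \ref{prop:bits}.\qed

\end{document}
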